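# A Multi-Loop Small Phase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic small phase theorem certifies the stability of one feedback loop of multi-input multi-output (MIMO) linear time-invariant systems from their segmental phases. This paper extends it to networks whose loops overlap in any way, provided that every loop has negative sign. Bounding the phase of each loop is not enough. The quantities to bound are alternating phase sums along the conformal cycles of a bipartite graph attached to the network. If these sums lie in $(-\pi,\pi)$, a network of stable subsystems is stable for all positive gains in each of three cases: the subsystems are scalar; the bipartite graph is series-parallel; or all loops share a junction and the phase bounds are symmetric about zero. For MIMO subsystems on any other graph, the interval $[-\pi/2,\pi/2]$ suffices, which loses at most a factor of two at each frequency. Imaginary-axis poles are treated under a no-cancellation assumption. For stable scalar subsystems without imaginary-axis zeros, we obtain a necessary and sufficient condition for stability under all nonnegative gains on every directed graph.

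## I. Introduction

A negative feedback loop of stable scalar systems is stable if its gain stays below one or its phase stays between $-\pi$ and $\pi$. The gain statement has long been available for networks with many loops, see for example [3]. The phase statement has been harder to extend. The sectorial phase handles two MIMO subsystems [2]. Chen, Chen, Zhao, Chen and Qiu [1] introduced the segmental phase $\Psi$ and proved, under rank and uniqueness assumptions, that a single loop of semi-stable subsystems is stable if

$$\sum_{k=1}^m\Psi(P_k(j\omega))\subset(-\pi,\pi),\qquad \omega\in[0,\infty].\tag{1}$$

They left the multi-loop case open.

Two recent papers come closest to this question. Yang, Chen and Qiu [4] use the $\theta$-symmetric scaled relative graph to obtain exact robust stability conditions for a single loop with symmetric uncertainty (see also [6]). They also give a layer-by-layer test for cactus networks, in which two loops share at most one vertex. Ponomarev [5] propagates gain and phase bounds through series, parallel and feedback connections. Both methods follow a recursive decomposition of the network. Neither applies directly to a bridge with three junctions (Example 3).

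One might hope that it suffices to impose (1) on each loop. This fails even for scalar systems, and even if $\pi$ is replaced by an arbitrarily small positive constant (Example 4). Phase *differences* between overlapping loops must be bounded too, and they can accumulate across the network.

In this paper, we identify the combinations that matter. They are indexed by the conformal cycles of the bipartite graph of the return difference matrix. Our results are as follows.

1. For networks with negative loops, we prove a multi-loop small phase theorem (Theorem 2). Its threshold is $\pi$ in the three cases listed in the abstract and $\pi/2$ for MIMO subsystems on an arbitrary graph. It contains the main theorem of [1], and it needs neither unique phase centers nor restrictions on zeros away from the imaginary-axis poles.
2. For stable scalar subsystems without imaginary-axis zeros, we characterize stability for all nonnegative gains on every directed graph (Theorem 4).
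3. For phase-bounded matrices, the threshold $\pi$ cannot be raised on any graph (Proposition 1). The matrix test is therefore exact in the three cases and within a factor of two otherwise. We do not know whether that factor can be removed.

Section II formulates the problem, and Section III solves its matrix version. Section IV deals with imaginary-axis poles. Section V states the stability theorems, Section VI studies their exactness, and Section VII concludes. Longer proofs are in the appendices.

*Notation:* Intervals are added and subtracted in the Minkowski sense, and $\operatorname{conv}$ denotes the convex hull. For nonzero $x,y\in\mathbb C^n$, let $\angle(x,y)=\arccos\big(\operatorname{Re}(x^*y)/(|x||y|)\big)$. This is a metric on the unit sphere. The matrix $E_{il}$ has a one in position $(i,l)$ and zeros elsewhere. Systems are real-rational and proper, and *semi-stable* means having no pole with positive real part. For a graph $G$, we write $G-F$ for the result of deleting the vertices of $F$.

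## II. Problem Formulation

A network consists of junctions $1,\dots,N$ and finitely many arcs. Self-loops and parallel arcs are allowed. An arc $a$ has a tail $t(a)$, a head $h(a)$, a sign $\sigma_a\in\{1,-1\}$, a scalar gain $k_a$ and an $n\times n$ subsystem $P_a$. With external inputs $w_i$ and $d_a$, the network equations are

$$x_i=w_i+\sum_{h(a)=i}\sigma_a y_a,\qquad y_a=k_aP_a\,(x_{t(a)}+d_a).$$

The return difference matrix is

$$R(s)=I-\sum_a\sigma_ak_a\,E_{h(a)t(a)}\otimes P_a(s).\tag{2}$$

**Definition 1.** The network is *stable* if $R(\infty)$ is invertible and the interconnection of minimal realizations of the $P_a$ is asymptotically stable.

Let $\chi_a$ be the pole polynomial of $P_a$. When $R(\infty)$ is invertible, the closed-loop characteristic polynomial is a nonzero constant multiple of

$$\chi(s)=\det R(s)\prod_a\chi_a(s).\tag{3}$$

A *loop* is a simple directed cycle, and its sign is the product of its $\sigma_a$.

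**Assumption 1.** Every loop is negative.

This holds for the single negative feedback loop of [1]. In the scalar setting of Theorem 4, it is necessary for stability under all gains.

**Problem 1 (Feedback stability).** Find a condition on the phases of the $P_a$ under which the network is stable for all positive gains.

**Problem 2 (Matrix invertibility).** Find a condition on the phases of constant matrices $A_a$ under which $I-\sum_a\sigma_aE_{h(a)t(a)}\otimes A_a$ is invertible.

## III. The Phase of a Conformal Cycle

### A. Phase Bounds

**Definition 2.** A real interval $[\gamma-r,\gamma+r]$ is a *phase bound* of $A\in\mathbb C^{n\times n}$ if $\angle(e^{j\gamma}x,Ax)\le r$ whenever $Ax\ne0$.

The segmental phases of [1] are the shortest phase bounds, and the $\gamma$-segmental phase is the shortest one centered at $\gamma$. Allowing any phase bound thus includes the angular scaling of [1]. Multiplying $A$ by a positive number does not change its phase bounds.

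**Lemma 1.** Let $A$ and $B$ have phase bounds $\Psi$ and $\Psi'$.

(i) Every compact interval containing $\Psi$ is a phase bound of $A$. Every nonzero eigenvalue of $A$ has an argument in $\Psi$.

(ii) $AB$ has the phase bound $\Psi+\Psi'$. If $A$ is invertible, $A^{-1}$ has the phase bound $-\Psi$.

(iii) $A+B$ has the phase bound $J=\operatorname{conv}(\Psi\cup\Psi')$ if $J$ has length at most $\pi$, or if $\Psi-\Psi'\subset(-\pi,\pi)$.

*Proof.* Parts (i) and (ii) follow from the symmetry and triangle inequality of $\angle$. The first case of (iii) follows from (i), because $\{y:\operatorname{Re}(x^*y)\ge|x||y|\cos r\}$ is a convex cone for $r\le\pi/2$.

In the second case, suppose that $J$ is longer than $\pi$. Its endpoints then come from the same interval, say $\Psi$. After a common rotation, $\Psi=[-r,r]$ with $r>\pi/2$, and $\Psi'\subset(r-\pi,\pi-r)$. Thus $Bx$ is zero or lies in the open convex cone $\mathcal C=\{y\neq0:\angle(x,y)<\pi-r\}$. If $\angle(x,(A+B)x)>r$, then $-(A+B)x\in\mathcal C$. Adding $Bx$ gives $-Ax\in\mathcal C$, which contradicts the bound on $A$. ∎

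Parts (i) and (ii) go back to Wielandt [13] and [1]. For sectorial matrices, sum rules like (iii) appear in [4, Cor. 1] and [5, Prop. 1].

### B. Conformal Cycles

Let $G$ be a bipartite multigraph whose two vertex classes, of equal size, are called *rows* and *columns*. Each edge $e$ carries a sign $\varepsilon_e$, a matrix $A_e\in\mathbb C^{n\times n}$ and a phase bound $\Psi_e$ of $A_e$. Let $R(G)$ be the block matrix whose block in row $u$ and column $v$ is $\sum_{e=uv}\varepsilon_eA_e$.

The *graph of a network* has a row $u_i$ and a column $v_i$ for each junction. They are joined by a *unit edge* with sign $1$, matrix $I$ and phase bound $\{0\}$. Each arc $a$ gives an edge $u_{h(a)}v_{t(a)}$ with sign $-\sigma_a$ and matrix $A_a=k_aP_a(s)$. Then $R(G)=R(s)$.

**Definition 3.** A path or cycle $Z$ is *conformal* in $G$ if $G-Z$ has a perfect matching. Two parallel edges count as a cycle, and the empty graph has a perfect matching. Given a direction of travel, the *phase* of a path or cycle is

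$$\Psi(Z)=\sum_{e\in Z^+}\Psi_e-\sum_{e\in Z^-}\Psi_e,$$

where $Z^+$ contains the edges traversed from a column to a row, and $Z^-$ contains the others.

Reversing the direction negates $\Psi(Z)$. Conformal cycles, also called nice cycles, are standard in matching theory [8].

We call $G$ *sign-nonsingular* if it has a perfect matching and all perfect matchings enter the scalar determinant expansion with the same sign. Two perfect matchings differ by disjoint conformal cycles. The sign requirement is therefore equivalent to

$$(-1)^{k-1}\prod_{e\in Z}\varepsilon_e=1\quad\text{for every conformal cycle $Z$ with $2k$ edges.}\tag{4}$$

In the graph of a network, perfect matchings correspond to families of vertex-disjoint loops completed by unit edges. Each loop contributes the sign $-\prod\sigma_a$. Hence sign-nonsingularity is equivalent to Assumption 1, as is known from [7].

**Example 1 (Loops).** A loop $C$ and the unit edges of its junctions form a conformal cycle with phase $\sum_{a\in C}\Psi_a$. For a single-loop network, this cycle is all of $G$.

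**Example 2 (Chain).** For $i<N$, take a positive arc $i\to i+1$ with phase bound $\Psi_i$, and a negative arc $i+1\to i$ carrying the identity. Then $G$ is a ladder whose rungs are the unit edges. All its cycles are conformal, and their phases are $\pm\sum_{i=p}^{q}(-1)^i\Psi_i$ for $1\le p\le q<N$.

**Example 3 (Bridge).** Take positive arcs $1\to2$, $1\to3$, $2\to3$ and negative arcs $2\to1$, $3\to1$. Then $G$ is $K_{3,3}$ minus an edge, which is a subdivision of $K_4$. It has six conformal cycles. Three come from loops. Writing $\Psi_{il}$ for the bound on the arc $i\to l$, the other three have phases

$$\Psi_{12}+\Psi_{21}-\Psi_{13}-\Psi_{31},\qquad \Psi_{21}-\Psi_{23}-\Psi_{31},\qquad \Psi_{13}-\Psi_{12}-\Psi_{23}.$$

The following theorem answers Problem 2.

**Theorem 1.** Let $G$ be sign-nonsingular and have a perfect matching whose matrices are invertible. Suppose that

$$\Psi(Z)\subset(-\pi,\pi)\quad\text{for every conformal cycle }Z.\tag{5}$$

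Then $R(G)$ is invertible in each of the following cases.

(a) $n=1$.

(b) $G$ is series-parallel, that is, it has no $K_4$ minor.

(c) For each edge $e$, the phases of all directed conformal cycles with $e\in Z^+$ lie in one closed interval of length $\pi$. In particular, this holds if all $\Psi(Z)\subset[-\pi/2,\pi/2]$.

(d) $G$ is the graph of a network in which one junction lies on every loop, and every $\Psi_e$ is symmetric about zero.

*Proof.* See Appendix A. ∎

For the graph of a network, the unit edges supply the required matching. The matrices on the arcs may then be singular.

### C. Comparison with Existing Conditions

The graph of a strongly connected cactus network is obtained by gluing cycles along edges in a tree-like way, so it is series-parallel. So is the graph of a network assembled from series, parallel and feedback connections. Case (b) thus covers the basic topologies of [4] and [5], and it allows non-sectorial matrices. Cases (a), (c) and (d) require no such decomposition. On the other hand, [4] and [5] combine gain and phase data at one frequency, so at fixed gains they can certify networks that violate (5).

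For scalar matrices with prescribed arguments, a classical sufficient condition for invertibility is that all terms of the determinant lie in an open half-plane [9]. Condition (5) compares only terms that differ along a single cycle. In Example 2 with every $\Psi_i=\{\varphi\}$, it holds for all $N$ when $|\varphi|<\pi$, although the terms have arguments $0,\varphi,\dots,\lfloor N/2\rfloor\varphi$.

The proof of (a) is an induction on ratios of matching polynomials, in the tradition of Heilmann and Lieb [10] and Barvinok [11]. The proof of (c) uses the quasideterminant recursion of Gelfand and Retakh [12].

## IV. Networks of Semi-Stable Systems

Let the $P_a$ be semi-stable, and let $\Omega$ be the set of real $\omega_0$ such that $j\omega_0$ is a pole of some $P_a$.

**Assumption 2.** For each $\omega_0\in\Omega$:

(i) If $P_a$ has a pole of order $l_a$ at $j\omega_0$, then $\lim_{s\to j\omega_0}(s-j\omega_0)^{l_a}P_a(s)$ is invertible.

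(ii) Some family of vertex-disjoint loops contains all these arcs, and its other subsystems are invertible at $j\omega_0$.

Part (ii) excludes cancellations and hidden modes, such as the one created by two parallel integrators. The assumption is void for stable subsystems.

For $\rho_0>0$, let $\mathcal D$ consist of the imaginary axis, the point $\infty$, and the closed right half-disks of radius $\rho_0$ centered at the points of $j\Omega$. A conformal cycle of the network's graph is *active at $s$* if all its subsystems are finite and nonzero at $s$.

**Definition 4.** The *small phase condition holds at $s$* if the finite matrices $P_a(s)$ have phase bounds such that (5) holds for all active cycles and one of (a)–(d) holds. In (c), only active cycles are counted. Case (d) is not allowed at the points of $j\Omega$.

The bounds need not be unique or continuous in $s$. For stable subsystems, conjugate symmetry reduces the condition on $\mathcal D$ to a test over $\omega\in[0,\infty]$. The next lemma shows when data on the axis also cover the half-disks.

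**Lemma 2.** Let $\omega_0\in\Omega$ and $0<\beta\le\pi$. Suppose that each $P_a(s)=(s-j\omega_0)^{-l_a}\tilde P_a(s)$, where $l_a\in\mathbb Z$ and $\tilde P_a$ is analytic and invertible at $j\omega_0$. For $\omega\ne\omega_0$ near $\omega_0$, let $\Psi_a(\omega)$ be phase bounds of $P_a(j\omega)$ such that, endpoint by endpoint,

$$\Psi_a(\omega_0+\rho)=\Psi_a(\omega_0-\rho)-l_a\pi+o(1)\qquad(\rho\downarrow0).\tag{6}$$

Put $l_Z=\sum_{Z^+}l_a-\sum_{Z^-}l_a$. Suppose that, at these frequencies, the phase of each conformal cycle lies in $(-\beta,\beta)$, and in a fixed compact subinterval if $l_Z=0$. Then at every point of a small closed right half-disk about $j\omega_0$, there are phase bounds for which all active cycles have phase in $(-\beta,\beta)$.

*Proof.* See Appendix B. ∎

## V. Main Results

### A. A Multi-Loop Small Phase Theorem

Our answer to Problem 1 is the following.

**Theorem 2.** Let the $P_a$ be semi-stable, and let Assumptions 1 and 2 hold. Suppose that, for some $\rho_0>0$, the small phase condition holds at every $s\in\mathcal D$. Then the network is stable for all gains $k_a>0$.

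*Proof.* See Appendix B. ∎

**Remark 1 (Back to a single loop).** Theorem 2 contains [1, Th. 3]. By Example 1, the graph is one cycle, so (b) holds and (5) becomes (1). The rank and no-cancellation assumptions of [1] give Assumption 2 and the factorization in Lemma 2, with $l_Z\ne0$. Relation (6) is the convention of [1] for continuing a phase response around a pole. At $\omega_0=0$, condition (1) is read on both sides of the origin under this convention, as in the proof there. Lemma 2 with $\beta=\pi$ then covers the half-disks. At an imaginary-axis zero, the rank assumption makes a subsystem vanish, so no cycle is active.

Even for one loop, Theorem 2 assumes less than [1]. Phase centers need not be unique, and a subsystem may lose rank without vanishing at frequencies outside $\Omega$.

### B. A Mixed Small Gain/Phase Theorem

At fixed gains, the usual network small gain test can replace the phase test wherever it holds.

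**Theorem 3.** Let the $P_a$ be semi-stable, let Assumptions 1 and 2 hold, and fix gains $k_a>0$. The network is stable if, for some $\rho_0>0$, one of the following holds at each $s\in\mathcal D$:

(i) $s\notin j\Omega$, and $W(s)=\sum_ak_a\|P_a(s)\|E_{h(a)t(a)}$ has spectral radius less than one.

(ii) The small phase condition holds at $s$.

*Proof.* See Appendix B. ∎

## VI. Exactness of the Phase Condition

### A. Scalar Subsystems

Let the $P_a$ be stable and scalar, with no finite imaginary-axis zeros. They may be strictly proper or nonminimum phase. By moving signs into the $\sigma_a$, we arrange that $P_a(0)>0$. Let $\varphi_a(\omega)$ be the continuous phase with $\varphi_a(0)=0$, extended to $\omega=\infty$ by its limit. For a conformal cycle $Z$, put $\varphi_Z=\sum_{Z^+}\varphi_a-\sum_{Z^-}\varphi_a$.

**Theorem 4.** On any directed graph, such a network is stable for all gains $k_a\ge0$ if and only if the following three conditions hold.

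(i) Every loop is negative.

(ii) $\big|\sum_{a\in C}\varphi_a(\omega)\big|<\pi$ for every loop $C$ and every $\omega\in[0,\infty]$ with $\prod_{a\in C}P_a(j\omega)\ne0$.

(iii) $|\varphi_Z(\omega)|\le\pi$ for every conformal cycle $Z$ and every $\omega\in[0,\infty)$.

*Proof.* See Appendix C. ∎

**Example 4.** In the chain of Example 2, let the arc $i\to i+1$ carry $(1+cs)/(1+s)$ for odd $i$ and its inverse for even $i$, where $c>1$. The largest absolute phase of each loop is $\theta=\arcsin\frac{c-1}{c+1}$. By Theorem 4, the chain is stable for all nonnegative gains if and only if

$$(N-1)\theta\le\pi.$$

For $c=3$, every loop has phase at most $30^\circ$ in absolute value, and the condition is $N\le7$. Letting $c\downarrow1$ shows that no positive bound on loop phases alone works for networks of all sizes.

### B. Phase-Bounded Matrices

The next result concerns Problem 2, that is, a single frequency.

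**Proposition 1.** Let Assumption 1 hold, and assign to each arc a compact interval $\Psi_a\ni0$. Let $\mu$ be the largest absolute value of a point in the phase of a conformal cycle, and suppose $\mu>0$. Let $\lambda^\star$ be the supremum of those $\lambda\ge0$ for which the matrix in Problem 2 is invertible for all $A_a\in\mathbb C^{n\times n}$ with phase bounds $\lambda\Psi_a$. Then

$$\frac{\pi}{2\mu}\le\lambda^\star\le\frac{\pi}{\mu},$$

and $\lambda^\star=\pi/\mu$ in cases (a), (b) and (d).

*Proof.* See Appendix C. ∎

For instance, give every arc of the bridge the bound $[-r,r]$. Case (d) applies, so in every dimension $n$ invertibility is guaranteed for $r<\pi/4$ and can fail for every $r>\pi/4$. Testing the loops alone would suggest the threshold $\pi/3$.

## VII. Conclusions and Future Works

Replacing loops by conformal cycles extends the cyclic small phase theorem to networks with overlapping negative loops. The threshold $\pi$ is retained, and is optimal at each frequency, for scalar subsystems, for series-parallel graphs, and for networks with a common junction and symmetric bounds. For general MIMO networks we needed the additional condition (c), which costs at most a factor of two.

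Whether (5) alone suffices for $n\ge2$ on every sign-nonsingular graph remains open. The number of conformal cycles can also grow exponentially, so efficient ways to check (5) are of interest.

## Appendix A. Proof of Theorem 1

### 1) Preparations for cases (a)–(c)

We may assume that all $A_e$ are invertible. Indeed, suppose that $R(G)x=0$ with $x\ne0$, and let $A_e$ be singular, where $e=uv$. If $A_ex_v=0$, delete $e$. Otherwise $n\ge2$. Let $\gamma$ be the center of $\Psi_e$, put $\xi=x_v/|x_v|$, and write

$$e^{-j\gamma}\frac{A_ex_v}{|A_ex_v|}=z\xi+c\xi',\qquad \xi'\perp\xi,\quad|\xi'|=1,\quad c\ge0.$$

Let $U$ act as $\left[\begin{smallmatrix}z&-c\\c&\bar z\end{smallmatrix}\right]$ in the basis $\xi,\xi'$ and as the identity on the orthogonal complement. Then $U$ is unitary and $U+U^*\succeq2(\operatorname{Re}z)I$, so $\Psi_e$ is a phase bound of $e^{j\gamma}U$. Replace $A_e$ by the positive multiple of $e^{j\gamma}U$ that agrees with it on $x_v$. Both operations preserve the hypotheses and the equation $R(G)x=0$.

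Call an induced subgraph $F$ *admissible* if both $F$ and $G-F$ have perfect matchings. A conformal cycle of such an $F$ is conformal in $G$, so $F$ inherits the hypotheses.

Given a perfect matching of $F$, number the vertices so that it joins row $p$ to column $p$. The *associated digraph* has an arc $p\to q$ for each edge between column $p$ and row $q$.

### 2) Case (a)

Write $A_e=|A_e|e^{j\varphi_e}$ with $\varphi_e\in\Psi_e$. For admissible $F$ and $\tau\in[0,1]$, define

$$p_F(\tau)=\sum_{M}\prod_{e\in M}|A_e|e^{j\tau\varphi_e},$$

where $M$ ranges over the perfect matchings of $F$. Sign-nonsingularity gives $\det R(G)=\pm p_G(1)$. For each vertex $w$ of $F$,

$$p_F=\sum_{e=wz}|A_e|e^{j\tau\varphi_e}\,p_{F-w-z},\tag{7}$$

where the sum is over the edges at $w$ that lie in a perfect matching of $F$. We prove the following by induction on the number of vertices of $F$, starting from $p_\emptyset=1$.

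**(A)** The function $p_F$ has no zero on $[0,1]$. Let $\alpha_F$ be its continuous argument with $\alpha_F(0)=0$. For every $w$ and $\tau$, the value $\alpha_F$ lies between the least and the greatest of the numbers $\tau\varphi_e+\alpha_{F-w-z}$ arising in (7).

Assume (A) for all admissible graphs smaller than $F$, and fix $\tau$. For a path $Q=(e_1,e_2,\dots)$, write $\varphi(Q)=\varphi_{e_1}-\varphi_{e_2}+\cdots$. We first show:

**(B)** Let $H$ be an induced subgraph with distinct vertices $w,w'$ such that $H-w$ and $H-w'$ are admissible and smaller than $F$. Then some path $Q$ from $w'$ to $w$, conformal in $H$, satisfies $\alpha_{H-w}-\alpha_{H-w'}\le\tau\varphi(Q)$.

We use induction on the size of $H$. Put $H'=H-w-w'$. Apply (A) to $H-w$ at $w'$ and to $H-w'$ at $w$. This gives edges $f=w'z'$ and $e=wz$ with

$$\alpha_{H-w}-\alpha_{H-w'}\le\tau\varphi_f-\tau\varphi_e+\alpha_{H'-z'}-\alpha_{H'-z}.$$

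If $z=z'$, take $Q=(f,e)$. Otherwise, by induction, the last difference is at most $\tau\varphi(Q')$ for a path $Q'$ from $z$ to $z'$ that is conformal in $H'$. Let $Q$ consist of $f$, the reverse of $Q'$, and $e$. It is conformal in $H$. Since $Q'$ has even length, $\varphi(Q)=\varphi_f+\varphi(Q')-\varphi_e$. This proves (B).

Now take distinct edges $e=wz$ and $f=wz'$ in (7). If $z\ne z'$, apply (B) to $H=F-w$. If $z=z'$, let $Q$ be the trivial path. In both cases,

$$(\tau\varphi_e+\alpha_{F-w-z})-(\tau\varphi_f+\alpha_{F-w-z'})\le\tau\big(\varphi_e-\varphi_f+\varphi(Q)\big).$$

The expression in parentheses on the right is an alternating sum along the conformal cycle formed by $f$, $Q$ and $e$. By (5), the right side is less than $\pi$.

The continuous arguments of the terms of (7) therefore span an interval of length less than $\pi$. Their sum is nonzero and has exactly one argument in that interval. This argument is continuous in $\tau$ and vanishes at $\tau=0$, so it equals $\alpha_F$. This proves (A), and taking $F=G$ finishes the case.

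### 3) Case (b)

We use induction on the number of edges. A single edge is trivial. If the associated digraph is not strongly connected, then $R(G)$ can be permuted to block triangular form with diagonal blocks $R(F)$ for smaller admissible $F$, and we are done. Assume therefore that it is strongly connected. Then every edge lies in a perfect matching, and every nonempty proper subset $X$ of one vertex class has more than $|X|$ neighbors.

*Parallel edges.* Parallel edges $e,f$ form a conformal cycle, so $\varepsilon_e=\varepsilon_f$ and $\Psi_e-\Psi_f\subset(-\pi,\pi)$. By Lemma 1, $-1$ is not an eigenvalue of $A_eA_f^{-1}$. Thus $A_e+A_f$ is invertible, and it has the phase bound $\operatorname{conv}(\Psi_e\cup\Psi_f)$. Merge the two edges. The phase of a conformal cycle through the new edge is the convex hull of the phases of its two former versions. Hence (5) persists and induction applies.

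*Adjacent vertices of degree two.* Suppose that $G$ is simple and that both ends of $g=uv$ have degree two. Let their other edges be $e=uv'$ and $f=u'v$. Taking the Schur complement of the block $\varepsilon_gA_g$ deletes $u,v$ and adds an edge $u'v'$ with sign, matrix and phase bound

$$-\varepsilon_e\varepsilon_f\varepsilon_g,\qquad A_fA_g^{-1}A_e,\qquad\Psi_e-\Psi_g+\Psi_f.$$

The new graph is a minor of $G$ and has a perfect matching. Each of its conformal cycles gives a conformal cycle of $G$. To see this, expand the new edge to $e,g,f$ if it lies on the cycle, replace it by $e,f$ if it lies in the complementary matching, and otherwise add $g$ to that matching. The phase and the sign in (4) are unchanged, so induction applies.

*One of these reductions is always available.* Otherwise $G$ is simple, has minimum degree at least two, and has no two adjacent vertices of degree two. Two vertices of degree two cannot have the same neighbors, since the neighbor inequality would force $G$ to be a 4-cycle. Replace each vertex of degree two by an edge between its neighbors. The new edges join vertices of the same class, so the result is a simple graph of minimum degree at least three. By Dirac's theorem [14], every such graph has a $K_4$ minor, contrary to (b).

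### 4) Case (c)

By induction on the number of vertices, $R(F)$ is invertible for every admissible $F\ne G$. Let $\Gamma_F(v,u)$ be the block of $R(F)^{-1}$ indexed by the column vertex $v$ and the row vertex $u$. We will use that

$$\Gamma_F(v,u)\ne0\ \Longrightarrow\ F-u-v\text{ has a perfect matching.}\tag{8}$$

Indeed, $R(F)^{-1}$ is a polynomial in $R(F)$. A nonzero block therefore requires a directed path, possibly trivial, from the index of $u$ to that of $v$ in the associated digraph. Switching the matching along this path proves (8).

Fix an edge $e_0$ of a perfect matching. For a path $S$ with $2k+1$ edges, put $\varepsilon(S)=(-1)^k\prod_{e\in S}\varepsilon_e$. Let $S$ be a conformal path of odd length that contains $e_0$, with end row $u$ and end column $v$. Then $F=G-S$ is admissible. Define

$$T_S=\sum_{g=uv,\ g\notin S}\varepsilon_gA_g-\sum_{g=uv',\ f=u'v}\varepsilon_g\varepsilon_f\,A_g\Gamma_F(v',u')A_f,\tag{9}$$

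where $u',v'$ range over $F$. A *completion* of $S$ is a path from $v$ to $u$ that forms a conformal cycle with $S$. Let $J_S$ be the convex hull of the phases of all completions. The resulting cycles all traverse $e_0$ in the same direction, so (c) implies that $J_S$ has length at most $\pi$.

**Claim.** If $S$ has no completion, then $T_S=0$. Otherwise $\varepsilon(S)T_S$ has the phase bound $J_S$.

We use downward induction on the length of $S$. By Lemma 1(iii), it suffices to show that each nonzero term of (9) yields a completion and, after multiplication by $\varepsilon(S)$, has a phase bound inside $J_S$.

An edge $g$ in the first sum is itself a completion, and $\varepsilon_g=\varepsilon(S)$ by (4).

Consider a nonzero term of the second sum. By (8), the longer path $S'$ formed by $g$, $S$ and $f$ is conformal. The matrix $T_{S'}$ is the Schur complement of $R(F-u'-v')$ in $R(F)$. It is therefore invertible, with $\Gamma_F(v',u')=T_{S'}^{-1}$. In particular, $S'$ has a completion by induction. Since $\varepsilon(S')=-\varepsilon_f\varepsilon_g\varepsilon(S)$, the term, including its minus sign, equals

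$$\varepsilon(S)\,A_g\big(\varepsilon(S')T_{S'}\big)^{-1}A_f.$$

After multiplication by $\varepsilon(S)$, it has the phase bound $\Psi_g-J_{S'}+\Psi_f$. Each completion $Q'$ of $S'$ gives a completion of $S$, consisting of $f$, the reverse of $Q'$, and $g$. Its phase is $\Psi_f-\Psi(Q')+\Psi_g$. The bound thus lies in $J_S$, and the claim follows.

Finally, take $S=e_0$. By Schur complementation, $R(G)$ is invertible if and only if $I+\varepsilon_{e_0}T_SA_{e_0}^{-1}$ is. The second summand is zero or has the phase bound $J_S-\Psi_{e_0}$. This interval is the convex hull of phases of conformal cycles, so it lies in $(-\pi,\pi)$. Lemma 1(i) excludes the eigenvalue $-1$.

### 5) Case (d)

By block triangularity, we may assume that the network is strongly connected and contains the common junction $o$. Write $\Psi_a=[-r_a,r_a]$ and call $r_a$ the *length* of $a$. Suppose that $R(G)x=0$ with $x\neq0$.

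Split $o$ into a source $o$ and a sink $o'$. The result is acyclic, each vertex lies on a path from $o$ to $o'$, and all these paths are negative. Hence all paths from $o$ to a given vertex have the same sign. Multiply each $x_i$ by that sign, and add an arc $o\to o'$ with matrix $I$ and length zero. With $y_a=A_ax_{t(a)}$, the equations become

$$x_i=\sum_{h(a)=i}y_a\quad(i\ne o,o'),\qquad 0=\sum_{h(a)=o'}y_a.\tag{10}$$

Here $x_o\ne0$, since otherwise all $x_i$ vanish.

Consider two distinct directed paths with common ends and no other common vertex. Their total length is less than $\pi$. Indeed, they form a cycle in $G$ together with the unit edges of their inner vertices, where the added arc stands for the unit edge of $o$. Extend one of the paths, other than the added arc, to a path from $o$ to $o'$. This gives a loop, and the cycle alternates with the perfect matching of that loop. So the cycle is conformal and (5) applies.

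A *fork to $i$ and $l$* is a pair of directed paths, possibly trivial, that end at $i$ and $l$ and share only their starting vertex. We process the vertices in topological order. Along the way we build a metric tree, a 1-Lipschitz map $\Phi$ from it to the unit sphere, and a point $p_i$ of the tree for each $x_i\ne0$, such that:

- $\Phi(p_i)=x_i/|x_i|$;
- $\operatorname{dist}(p_i,p_l)$ is at most the total length of some fork to $i$ and $l$.

Start with the single point $p_o$. At a later vertex $i$, consider the incoming arcs with $y_a\ne0$. If there are none, skip $i$. Otherwise, for each such arc attach at $p_{t(a)}$ a new segment of length $r_a$ with tip $q_a$. Map it at constant speed to a shortest geodesic ending at $y_a/|y_a|$.

For distinct $a,b$, extend the fork to $t(a)$ and $t(b)$ by these two arcs. This gives two paths with common ends, so $\operatorname{dist}(q_a,q_b)<\pi$. Let $D<\pi$ be the diameter of the set of tips, and let $c$ be the midpoint of a pair at distance $D$. In a tree,

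$$\max_a\operatorname{dist}(q_a,p)=D/2+\operatorname{dist}(c,p)\quad\text{for every point }p.\tag{11}$$

All the $y_a$ considered thus lie within the angle $D/2<\pi/2$ of $\Phi(c)$. Their sum is nonzero and lies in the same cone.

If $i\ne o'$, attach at $c$ a segment of length $D/2$ with tip $p_i$, and map it to a shortest geodesic ending at $x_i/|x_i|$. By (11), for each earlier $p_l$ there is an arc $a$ with $\operatorname{dist}(p_i,p_l)=r_a+\operatorname{dist}(p_{t(a)},p_l)$. Extending the fork to $t(a)$ and $l$ by $a$ preserves the second property.

At $i=o'$, the added arc contributes $x_o\neq0$, so this vertex is not skipped. The sum there is nonzero, which contradicts (10). ∎

## Appendix B. Proofs of the Stability Theorems

*Proof of Lemma 2.* Let $s=j\omega_0+\rho e^{j(\pi/2-\delta)}$ with $\rho>0$ and $0\le\delta\le\pi/2$, and put $s'=j(\omega_0+\rho)$. Since $|s-s'|\le\rho\delta$,

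$$P_a(s)=e^{jl_a\delta}P_a(s')\big(I+O(\rho\delta)\big).$$

A matrix $I+X$ with $\|X\|<1$ has the phase bound $[-\arcsin\|X\|,\arcsin\|X\|]$. Hence, for a constant $C$ and small $\rho$, the matrix $P_a(s)$ has the phase bound

$$\Psi_a(\omega_0+\rho)+l_a\delta+[-C\rho\delta,C\rho\delta].$$

If $l_Z=0$, the phase of $Z$ differs from its phase at $s'$ by $O(\rho)$, so it stays in $(-\beta,\beta)$. Otherwise direct $Z$ so that $l_Z\ge1$. Its lower endpoint moves by $\delta(l_Z-O(\rho))\ge0$ and so remains above $-\beta$. By (6), its upper endpoint at $s'$ is at most $\beta-l_Z\pi+o(1)$. At $s$, it is therefore at most $\beta-l_Z\pi/2+o(1)<\beta$, uniformly in $\delta$.

The lower quarter-disk is handled in the same way, starting from $j(\omega_0-\rho)$ and exchanging the two endpoints. At $s=j\omega_0$, an active cycle has all $l_a=0$. The bounds $\Psi_a(\omega_0+\rho)+[-C\rho,C\rho]$ then work for small $\rho$. ∎

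*Proof of Theorems 2 and 3.* It suffices to prove Theorem 3, because the small phase condition does not depend on the gains. Shrink $\rho_0$ so that the half-disks are disjoint. For $\tau\in[0,1]$, let $R_\tau$ be (2) with the gains $\tau k_a$.

*Step 1: Points outside $j\Omega$.* Let $s\in\mathcal D\setminus j\Omega$. If (ii) holds, delete the arcs whose matrices vanish. Theorem 1 then shows that $R_\tau(s)$ is invertible. If (i) holds and $R_\tau(s)x=0$, the vector $\xi=(|x_i|)_i$ satisfies $\xi\le W(s)\xi$ entrywise. Iterating gives $\xi=0$, so $R_\tau(s)$ is again invertible.

Remove the open disks of radius $\rho_0$ about $j\Omega$ from the closed right half-plane, including $\infty$. On this compact region of the Riemann sphere, $\det R_\tau$ is analytic, depends continuously on $\tau$, and has no boundary zero. By the argument principle, its number of zeros is independent of $\tau$. That number is zero because $R_0=I$. Together with invertibility on the half-disks, this shows that $R(\infty)$ is invertible and that $\chi$ in (3) has no zero in the closed right half-plane outside $j\Omega$.

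*Step 2: Points of $j\Omega$.* Let $\omega_0\in\Omega$. By Assumption 2(ii), the arcs with a pole at $j\omega_0$ have distinct heads and distinct tails. For each of them, multiply block row $h(a)$ of $R(s)$ by $(s-j\omega_0)^{l_a}$, and let $s\to j\omega_0$. That row tends to a row with a single nonzero block, which is invertible and lies in column $t(a)$. Thus

$$\lim_{s\to j\omega_0}(s-j\omega_0)^{n\sum l_a}\det R(s)=c\,\det R(G'),\qquad c\ne0,$$

where $G'$ is obtained by deleting these rows and columns and evaluating the remaining subsystems at $j\omega_0$.

By Assumption 2(ii), $G'$ is admissible and has a perfect matching of invertible matrices. After its zero edges are deleted, its conformal cycles are active conformal cycles of $G$. One of (a)–(c) holds at $j\omega_0$, so Theorem 1 gives $\det R(G')\ne0$. By Assumption 2(i), $\chi_a$ vanishes to order exactly $nl_a$ for the arcs with a pole, and it does not vanish for the others. Hence $\chi(j\omega_0)\ne0$. ∎

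## Appendix C. Proofs of Exactness

Both proofs use the following way to *isolate* a conformal cycle $Z$ when $n=1$. Choose a perfect matching $M$ of $G-Z$. Give the edges of $Z\cup M$ fixed positive weights, and give all other edges, including unit edges, the weight $\delta>0$. Dividing each row by the weight of its unit edge turns the weighted matrix into a return difference matrix with positive gains. As $\delta\to0$, only the matchings $M\cup Z^+$ and $M\cup Z^-$ survive in the weighted determinant. Under Assumption 1, they have the same sign.

*Proof of Theorem 4. Necessity.* Set all gains outside a loop $C$ to zero. Then $\det R=1-k\prod_{a\in C}\sigma_aP_a$ with arbitrary $k\ge0$. Its nonvanishing at $s=0$ gives (i). Its nonvanishing on the axis and at $\infty$ gives (ii), since the loop phase is continuous and starts at zero.

Suppose that $|\varphi_Z(\omega_1)|>\pi$, and put $L=\prod_{Z^+}P_a/\prod_{Z^-}P_a$, where unit edges contribute the factor one. The function $L$ is analytic and nonzero near the segment $j[0,\omega_1]$. For small $\eta>0$, its continuous argument along $\eta+j[0,\omega_1]$ starts at zero and leaves $[-\pi,\pi]$. Hence $1+\kappa L(s_0)=0$ for some $\kappa>0$ and some $s_0$ with $\operatorname{Re}s_0>0$.

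Isolate $Z$, with weight $\kappa$ on one edge of $Z^+$ and weight one on the rest of $Z\cup M$. In the open right half-plane, the weighted determinant converges locally uniformly to

$$\pm\prod_MP_a\Big(\prod_{Z^-}P_a+\kappa\prod_{Z^+}P_a\Big).$$

This function vanishes at $s_0$ but not at $0$. By Hurwitz's theorem, $\det R$ has a zero in the open right half-plane for small $\delta$. This proves (iii).

*Sufficiency.* By the homotopy in Step 1 of Appendix B, it is enough to show that $R(j\omega)$ is invertible for all $\omega\in[0,\infty]$ and all nonnegative gains. Fix $\omega$ and discard the arcs with $P_a(j\omega)=0$. Condition (iii) also holds at $\omega=\infty$ by continuity. Let $f(k,\tau)$ be the determinant of the matrix in Problem 2 with

$$A_a=k_a|P_a(j\omega)|e^{j\tau\varphi_a(\omega)}.$$

For $0\le\tau<1$, Theorem 1(a) gives $f(k,\tau)\ne0$ for all $k\ge0$.

Suppose that $f(k,1)=0$, and choose such a $k$ with minimal support $S$. This set is nonempty. Since $f$ is affine in each gain, minimality gives

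$$b_a:=k_a\frac{\partial f}{\partial k_a}(k,1)=-f(k,1)\big|_{k_a=0}\ne0,\qquad a\in S.$$

If two of the $b_a$ were linearly independent over $\mathbb R$, the implicit function theorem would give a zero of $f$ with nonnegative gains and $\tau<1$. So all $b_a$ lie on one real line through the origin.

Since $b_a\ne0$, the adjugate of the singular matrix $R(j\omega)$ is nonzero. It therefore equals $x\zeta^{\mathsf T}$ with $R(j\omega)x=0$, and

$$b_a=-\sigma_aA_ax_{t(a)}\zeta_{h(a)}.$$

Let $x_i\ne0$. Because $x_i=\sum_{h(a)=i}\sigma_aA_ax_{t(a)}$, some arc of $S$ enters $i$, and so $\zeta_i\ne0$. For the arcs of $S$ entering $i$, the numbers

$$c_a=\frac{\sigma_aA_ax_{t(a)}}{x_i}=\frac{b_a}{\sum_{a'\in S,\ h(a')=i}b_{a'}}$$

are real and sum to one. Choose an arc with $c_a>0$, and repeat the argument at its tail, where $x_{t(a)}\ne0$. Eventually we obtain a loop $C$ with $\prod_C\sigma_aA_a=\prod_Cc_a>0$. By (i), the phase of $C$ is an odd multiple of $\pi$, contrary to (ii). ∎

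*Proof of Proposition 1.* The lower bounds follow from Theorem 1. For the upper bound, let $\lambda>\pi/\mu$. Since every $\Psi(Z)$ contains zero, some directed conformal cycle has $\pi$ in the interior of $\lambda\Psi(Z)$. Choose $\varphi_e\in\lambda\Psi_e$ on $Z$ with alternating sum $\pi$, such that $\varphi_{e_0}$ is interior to $\lambda\Psi_{e_0}$ for some arc $e_0$. Put $\varphi_e=0$ outside $Z$.

Take $A_e=e^{j\varphi_e}$ and isolate $Z$ with unit weights on $Z\cup M$. The weighted determinant is affine in $A_{e_0}$. At $\delta=0$, it has nonzero slope and vanishes at $e^{j\varphi_{e_0}}$. For small $\delta>0$, it thus vanishes at a nearby value, which still has an argument in $\lambda\Psi_{e_0}$. Multiplying all these scalars by $I_n$ gives a singular matrix with the prescribed phase bounds in every dimension. ∎
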